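\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\K}{\mathcal K}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf \textit{(#1).}}}

\title[A short proof of the DRO reformulation over structured ambiguity sets]{A short proof of the convex reformulation of DRO problems over structured optimal transport ambiguity sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chaouach, Oomen, and Boskos express the worst-case expectation of a piecewise concave cost over a multi-transport hyperrectangle as the value of a finite convex program. We give a short proof that assumes no duality theorem for distributionally robust optimization (DRO). The program minimizes a sublinear function of finitely many affine majorants of the pieces, and a single subgradient supplies transport plans that match its value. The same argument gives their program for the worst-case probability of a union of polyhedra, together with a worst-case distribution. It also covers vanishing transport budgets, where the general program can be inexact, and identifies constraints whose removal makes it exact.
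\end{abstract}

\maketitle

\section{Introduction}

When the law of an uncertain parameter is known only through samples, a decision can be judged by its largest expected cost over a set of plausible laws. The usefulness of this approach, called distributionally robust optimization (DRO), depends on whether that largest cost can be computed. Mohajerin Esfahani and Kuhn~\cite{MEK} reduced it to a finite convex program for piecewise concave costs and 1-Wasserstein balls around an empirical distribution.

Multi-transport hyperrectangles (MTHs) refine these balls by giving each component of the uncertainty its own transport budget~\cite{COB23}. The central reformulation of Chaouach, Oomen, and Boskos \cite[Proposition~5.1]{COB25} extends the convex program to MTHs. It is the source of their programs for piecewise affine costs and of their uncertainty quantification theorem for unions of polyhedra \cite[Theorem~6.1]{COB25}.

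Their proof follows~\cite{MEK} and has three stages. The first is strong duality over MTHs \cite[Theorem~6.4]{COB23}, which is proved on compact spaces by infinite-dimensional duality and then extended. The second is a minimax exchange for each atom and each piece. The third writes the conjugate of a sum as the closure of an infimal convolution, after which the closure must be removed. For polyhedral events, two applications of linear programming duality follow.

Parts of this route have been shortened. Zhang, Yang, and Gao~\cite{ZYG} obtain the first stage for balls of positive radius by a Legendre transform in the radius, which leaves the other stages in place. Zhen, Kuhn, and Wiesemann~\cite{ZKW} replace semi-infinite duality by finite convex duality, using perspective functions and Slater conditions. On the primal side, Jensen's inequality reduces the problem to discrete distributions (see \cite[Proposition~1]{CFS}), but this does not yet give the minimization program. Recent reformulations such as~\cite{Guo,PB} still begin with strong duality.

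This paper replaces all the stages by one finite-dimensional step. We start from the convex program and regard its variables as affine functions that lie above the pieces of the cost. Its objective is sublinear in these functions, so it has a linear minorant with the same infimum. The coefficients of this minorant describe how much mass to move and where. The only results used are the existence of a subgradient of a finite convex function and the identity $F^{**}=F$. The uncertainty quantification theorem needs only the first.

The ingredients have precedents. The linear minorant is given by the Mazur--Orlicz theorem~\cite{MO}, whose use as a starting point for minimax and duality results is developed by Simons~\cite{Simons}. We prove the case we need. The closest DRO result is \cite[Theorem~4.4]{MEK}, where the convex program, already known to be exact, is dualized to construct extremal distributions. Our mass and displacement variables are theirs. Mixing with a reference plan is also a familiar device, used systematically in~\cite{CR}. Our contribution is to obtain exactness itself from these variables, directly and without a constraint qualification.

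One point of the statement needs care. The result in \cite[Proposition~5.1]{COB25} is stated for budgets $\bm\eps\succeq0$, and we show that it can fail when some budgets vanish and others do not. We prove it unchanged when all budgets are strictly positive, when all vanish, when the pieces are finite, and when the cost is bounded above. For every $\bm\eps\succeq0$ we prove it after removing an explicit set of constraints. We prove \cite[Theorem~6.1]{COB25} unchanged for every $\bm\eps\succeq0$.

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:affine} contains the main argument. Sections~\ref{sec:reform} and~\ref{sec:uq} obtain the two reformulations from it by substitution. Appendix~\ref{sec:appendix}, which is independent of the rest, proves the compactness and existence theorems of~\cite{COB25} directly.

\section{Preliminaries and notation}\label{sec:prelim}

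We write $[N]:=\{1,\ldots,N\}$, and $x\succeq0$ means that all entries of $x$ are nonnegative. The space $\R^d$ is split as $\R^{d_1}\times\cdots\times\R^{d_n}$, and the $k$th block of $\xi$ is $\xi_k$ or $\pr_k(\xi)$. Each block carries an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The gradient of an affine function $b:\R^d\to\R$ is $\nabla b$. A function is sublinear if it is subadditive and positively homogeneous.

\textit{Convex analysis:} The conjugate of $F$ is $F^*(z):=\sup_\xi\{\langle z,\xi\rangle-F(\xi)\}$. The function $\chi_\Xi$ equals $0$ on $\Xi$ and $+\infty$ elsewhere, and $\sigma_\Xi:=\chi_\Xi^*$. We use two facts about finite-dimensional spaces \cite[Theorems~23.4 and~12.2]{Rock}.
\begin{itemize}
\item[(F1)] If $\psi$ is convex and finite everywhere, there is a linear functional $L$ with $\psi(u)\ge\psi(0)+L(u)$ for all $u$.
\item[(F2)] If $F$ is proper, convex, and lower semicontinuous, then $F^*$ is proper and $F^{**}=F$, that is, $-F(\xi)=\inf_z\{F^*(z)-\langle z,\xi\rangle\}$.
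\end{itemize}

\textit{Probability theory:} The Borel probability measures on $\Xi$ form the set $\mathcal P(\Xi)$, and $\delta_\xi$ is the unit mass at $\xi$. A transport plan from $Q$ to $P$ is an element of $\mathcal P(\Xi\times\Xi)$ with first marginal $Q$ and second marginal $P$.

\section{Problem formulation}\label{sec:problem}

Fix a closed set $\Xi\subset\R^d$ and budgets $\bm\eps=(\eps_1,\ldots,\eps_n)\succeq0$. The MTH $\mathcal T_1(Q,\bm\eps)$ consists of the $P\in\mathcal P(\Xi)$ for which some transport plan $\pi$ from $Q$ to $P$ satisfies
\begin{equation}\label{eq:budget}
\int_{\Xi\times\Xi}\|\xi_k-\zeta_k\|\,{\rm d}\pi(\zeta,\xi)\le\eps_k,\qquad k\in[n].
\end{equation}

\begin{assumption}\label{as:Q}
\longthmtitle{Discrete center}
We have $Q=\sum_{l=1}^M\vartheta_l\delta_{\xi^l}$ with $\xi^l\in\Xi$, $\vartheta_l>0$, and $\sum_l\vartheta_l=1$.
\end{assumption}

Given a cost $h:\Xi\to\R$, we want a finite convex program whose value is
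\begin{equation}\label{eq:V}
V:=\sup_{P\in\mathcal T_1(Q,\bm\eps)}\bE_P[h].
\end{equation}
A vanishing budget freezes its block, so the mass that leaves $\xi^l$ stays in
\[
S_l:=\{\xi\in\Xi:\ \xi_k=\xi^l_k\text{ for all $k$ with }\eps_k=0\}.
\]
In the principal case of strictly positive budgets, $S_l=\Xi$.

\section{MTH DRO through affine majorants}\label{sec:affine}

In this section we evaluate \eqref{eq:V} when each piece of the cost is given as an infimum of affine functions.

\begin{assumption}\label{as:K}
\longthmtitle{Affine description of the cost}
For $j\in[m]$, $\K_j$ is a nonempty convex set of affine functions on $\R^d$. Its envelope $g_j(\xi):=\inf_{b\in\K_j}b(\xi)$ is finite somewhere and equals $-\infty$ outside $\Xi$. On $\Xi$, the real-valued cost $h$ equals $\max_jg_j$.
\end{assumption}

The envelopes are upper semicontinuous, so $h$ is measurable. Call a pair $(l,j)$ \emph{reachable} if $g_j$ is finite somewhere on $S_l$, and let $R$ be the set of these pairs. Every $l$ occurs in such a pair, because $h(\xi^l)$ is finite. If all budgets are strictly positive, then $R=[M]\times[m]$.

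Let $J$ be $R$ or $[M]\times[m]$. Sums and maxima over $j$ or $(l,j)$ below are restricted to $(l,j)\in J$. On the finite-dimensional space of arrays $a=(a_{lj})_{(l,j)\in J}$ of affine functions, define the sublinear function
\[
\Phi(a):=\sum_{l=1}^M\vartheta_l\max_ja_{lj}(\xi^l)+\sum_{k=1}^n\eps_k\max_{l,j}\|\pr_k(\nabla a_{lj})\|_*
\]
and the convex set $K:=\{a:\ a_{lj}\in\K_j\text{ for all }(l,j)\in J\}$.

\begin{prop}\label{prop:main}
\longthmtitle{Affine majorant formula}
Under Assumptions~\ref{as:Q} and~\ref{as:K}, we have $V=\inf_K\Phi$ in each of the following cases:

\noindent(i) $J=R$.

\noindent(ii) $J=[M]\times[m]$, and either $\bm\eps=0$ or $h$ is bounded above on $\Xi$.

\noindent In case (ii), a distribution with at most $Mm$ atoms attains $V$.
\end{prop}

The proof takes one subgradient, through the following classical lemma.

\begin{lemma}\label{lem:MO}
\longthmtitle{Mazur--Orlicz}
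Let $\Phi$ be a real-valued sublinear function on a finite-dimensional space, and let $K$ be a convex set with $\mu:=\inf_K\Phi$ finite. Then some linear functional $L$ satisfies $L\le\Phi$ everywhere and $L\ge\mu$ on $K$.
\end{lemma}

\begin{proof}
The function $\psi(u):=\inf_{a\in K}\Phi(a+u)$ is convex, and $\mu-\Phi(-u)\le\psi(u)\le\mu+\Phi(u)$. By (F1), there is a linear $L$ with $\mu+L\le\psi$. Hence $L\le\Phi$, and for $a\in K$ we have $\mu-L(a)\le\psi(-a)\le\Phi(0)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $\mu:=\inf_K\Phi<+\infty$.

\smallskip\noindent\textit{Step 1: the bound $V\le\mu$.}
Let $a\in K$ and $\xi\in S_l$. A piece that attains $h(\xi)$ forms a reachable pair with $l$, so
\[
h(\xi)\le\max_ja_{lj}(\xi)\le\max_ja_{lj}(\xi^l)+\sum_{k=1}^n\max_j\|\pr_k(\nabla a_{lj})\|_*\,\|\xi_k-\xi_k^l\|.
\]
Integrating against a plan that satisfies \eqref{eq:budget} gives $\bE_P[h]\le\Phi(a)$. Thus $\bE_Q[h]\le V\le\mu$, and $\mu$ is finite.

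\smallskip\noindent\textit{Step 2: the linear minorant.}
Take $L$ from Lemma~\ref{lem:MO}. Using the value at $\xi^l$ and the gradient as coordinates of $a_{lj}$, write
\[
L(a)=L_{w,y}(a):=\sum_{l,j}\big(w_{lj}\,a_{lj}(\xi^l)+\langle\nabla a_{lj},y_{lj}\rangle\big)
\]
with $w_{lj}\in\R$ and $y_{lj}\in\R^d$. For all indices, the inequality $L\le\Phi$ gives
\begin{equation}\label{eq:wy}
w_{lj}\ge0,\qquad\sum_jw_{lj}=\vartheta_l,\qquad\sum_{l,j}\|\pr_k(y_{lj})\|\le\eps_k.
\end{equation}
For the first relation, test it on the array whose only nonzero entry is $a_{lj}\equiv-1$. For the second, let all entries of row $l$ be $1$, or all be $-1$, and let the other rows vanish. For the third, take $a_{lj}(\xi):=\langle u_{lj},\xi_k-\xi^l_k\rangle$ for all $(l,j)$, where $\|u_{lj}\|_*\le1$ and $\langle u_{lj},\pr_k(y_{lj})\rangle=\|\pr_k(y_{lj})\|$.

\smallskip\noindent\textit{Step 3: the transport plan.}
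Consider any $(w,y)$ that satisfies \eqref{eq:wy}, has $\inf_KL_{w,y}>-\infty$, and has $y_{lj}=0$ whenever $w_{lj}=0$. Omit the pairs of zero weight and put $x_{lj}:=\xi^l+y_{lj}/w_{lj}$. Then $L_{w,y}(a)=\sum w_{lj}a_{lj}(x_{lj})$. The entries of $a\in K$ vary independently, so
\[
\inf_KL_{w,y}=\sum_{l,j}w_{lj}\,g_j(x_{lj}).
\]
This sum is finite, so every $x_{lj}$ lies in $\Xi$. By \eqref{eq:wy}, moving the mass $w_{lj}$ from $\xi^l$ to $x_{lj}$ is a plan from $Q$ to $P:=\sum w_{lj}\delta_{x_{lj}}$ that satisfies \eqref{eq:budget}. Since $g_j\le h$ on $\Xi$,
\begin{equation}\label{eq:plan}
\inf_KL_{w,y}\le\bE_P[h]\le V.
\end{equation}
If all weights from Step~2 are strictly positive, this gives $\mu\le V$ and we are done.

\smallskip\noindent\textit{Step 4: zero weights.}
In case (i), we mix with a plan that uses every pair. For each $l$, choose a piece that is finite at $\xi^l$, and put $x^\circ_{lj}:=\xi^l$ for that piece. For each other reachable pair, choose $x^\circ_{lj}\in S_l$ where $g_j$ is finite, and give it the weight $w^\circ_{lj}:=\eta$. The chosen piece receives the rest of $\vartheta_l$. Put $y^\circ_{lj}:=w^\circ_{lj}(x^\circ_{lj}-\xi^l)$. For small $\eta>0$, all these weights are strictly positive, $(w^\circ,y^\circ)$ satisfies \eqref{eq:wy}, and $c:=\inf_KL_{w^\circ,y^\circ}=\sum w^\circ_{lj}g_j(x^\circ_{lj})$ is finite. For $t\in(0,1)$, Step~3 applies to $(1-t)(w,y)+t(w^\circ,y^\circ)$ and gives
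\[
(1-t)\mu+tc\le V.
\]
Letting $t\downarrow0$ proves (i).

In case (ii), we discard the pairs of zero weight. If $\bm\eps=0$, then $y=0$ already. Suppose that $h$ is bounded above and $w_{lj}=0$. This pair contributes $\beta:=\inf_{b\in\K_j}\langle\nabla b,y_{lj}\rangle$ to $\inf_KL$. At a point $x$ where $g_j$ is finite, $g_j(x+ty_{lj})\ge g_j(x)+t\beta$ for all $t>0$. Since $g_j$ is bounded above, $\beta\le0$. Replacing $y_{lj}$ by $0$ therefore does not decrease $\inf_KL$, and it preserves \eqref{eq:wy}. After these replacements, \eqref{eq:plan} gives a distribution $P$ with at most $Mm$ atoms and $\mu\le\bE_P[h]\le V$.
\end{proof}

\section{Tractable reformulations for piecewise concave costs}\label{sec:reform}

We now deduce the convex program under the hypotheses of \cite[Proposition~5.1]{COB25}.

\begin{assumption}\label{as:h}
\longthmtitle{Piecewise concave cost}
The closed set $\Xi$ is convex, and $h=\max_{j\in[m]}h_j$ is real-valued. Each $-h_j:\R^d\to\R\cup\{+\infty\}$ is convex, lower semicontinuous, and finite at some point of $\Xi$.
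\end{assumption}

\begin{thm}\label{thm:main}
\longthmtitle{Finite convex program}
Let Assumptions~\ref{as:Q} and~\ref{as:h} hold, let $\bm\eps\succeq0$, and consider
\begin{equation}\label{eq:program}
\begin{aligned}
\inf_{\bm\lambda,s_l,z_{lj},v_{lj}}\ &\langle\bm\lambda,\bm\eps\rangle+\sum_{l=1}^M\vartheta_ls_l\\
{\rm s.t.}\quad&[-h_j]^*(z_{lj}-v_{lj})+\sigma_\Xi(v_{lj})-\langle z_{lj},\xi^l\rangle\le s_l&&(l,j)\in J\\
&\|\pr_k(z_{lj})\|_*\le\lambda_k&&(l,j)\in J,\ k\in[n].
\end{aligned}
\end{equation}

\noindent(i) With $J=[M]\times[m]$, the value of \eqref{eq:program} is $V$ under any one of these conditions: all budgets are strictly positive; all budgets vanish; every $h_j$ is finite on $\Xi$; $h$ is bounded above on $\Xi$.

\noindent(ii) With $J=\{(l,j):\ h_j\text{ is finite somewhere on }S_l\}$, the value of \eqref{eq:program} is always $V$.
\end{thm}

\begin{proof}
Let $\K_j$ consist of the affine functions $\xi\mapsto c-\langle z,\xi\rangle$ such that
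\[
c\ge[-h_j]^*(z-v)+\sigma_\Xi(v)\quad\text{for some }v\in\R^d.
\]
This set is convex because conjugates are convex. In the variables $u:=z-v$ and $v$, its envelope separates, and (F2) gives
\[
g_j(\xi)=\inf_u\{[-h_j]^*(u)-\langle u,\xi\rangle\}+\inf_v\{\sigma_\Xi(v)-\langle v,\xi\rangle\}=h_j(\xi)-\chi_\Xi(\xi).
\]
So Assumption~\ref{as:K} holds. The constraints of index $(l,j)$ in \eqref{eq:program} can be met exactly when some $a_{lj}\in\K_j$ has $a_{lj}(\xi^l)\le s_l$ and $\|\pr_k(\nabla a_{lj})\|_*\le\lambda_k$ for all $k$. Minimizing over $s_l$ and $\lambda_k$ shows that the value of \eqref{eq:program} is $\inf_K\Phi$.

Part (ii) is now Proposition~\ref{prop:main}(i). So is part (i) under its first or third condition, since every pair is then reachable. The other two conditions are those of Proposition~\ref{prop:main}(ii).
\end{proof}

The program of~\cite{COB25} is \eqref{eq:program} with $J=[M]\times[m]$. By part (ii), it is exact precisely when the constraints of the unreachable pairs do not raise its value. The next example shows that they can.

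\begin{example}
\longthmtitle{A gap when one budget vanishes}
Take $\Xi=\R\times\R$, $Q=\delta_0$, $\bm\eps=(0,1)$, and $h_1\equiv0$. Let $h_2(\xi):=\xi_2$ on the line $\xi_1=1$ and $h_2:=-\infty$ elsewhere. Assumptions~\ref{as:Q} and~\ref{as:h} hold. Every distribution in the MTH is concentrated on the line $\xi_1=0$, so $V=0$. In the full program, finiteness of $\sigma_\Xi$ forces $v_{11}=v_{12}=0$. The first piece then forces $z_{11}=0$ and $s_1\ge0$. The second forces $\pr_2(z_{12})=-1$, so $\lambda_2\ge1$. The value of the full program is therefore at least $1$.
\end{example}

\begin{rem}
\longthmtitle{Piecewise affine costs}
Let $\Xi=\{\xi:C\xi\preceq f\}$ and let the $h_j$ be affine. For $h=\max_jh_j$, take $\K_j:=\{\xi\mapsto h_j(\xi)+\langle\gamma,f-C\xi\rangle:\gamma\succeq0\}$. For $h=\min_jh_j$, take the single set of functions $\sum_j\theta_jh_j(\xi)+\langle\gamma,f-C\xi\rangle$ with $\gamma,\theta\succeq0$ and $\sum_j\theta_j=1$. All pairs are reachable. In epigraph form, Proposition~\ref{prop:main}(i) then gives the two programs of \cite[Proposition~5.2]{COB25} for every $\bm\eps\succeq0$.
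\end{rem}

\section{Uncertainty quantification for unions of polyhedra}\label{sec:uq}

For polyhedral events, the inequalities that define the sets supply the affine majorants. This gives \cite[Theorem~6.1]{COB25} without conjugates or linear programming duality.

\begin{thm}\label{thm:uq}
\longthmtitle{Worst-case probability of a union of polyhedra}
Let $\Xi=\{\xi:C\xi\preceq f\}$, let each $\mathbb A_j=\{\xi:A_j\xi\preceq b_j\}$, $j\in[m]$, meet $\Xi$, and put $\mathbb A:=\bigcup_j\mathbb A_j$. Under Assumption~\ref{as:Q} and for every $\bm\eps\succeq0$, the supremum of $P(\mathbb A\cap\Xi)$ over $P\in\mathcal T_1(Q,\bm\eps)$ is attained and equals
\begin{equation}\label{eq:uq}
\begin{aligned}
\inf_{\bm\lambda,s_l,\gamma_{lj},\theta_{lj}}\ &\langle\bm\lambda,\bm\eps\rangle+\sum_{l=1}^M\vartheta_ls_l\\
{\rm s.t.}\quad&1+\langle\theta_{lj},b_j-A_j\xi^l\rangle+\langle\gamma_{lj},f-C\xi^l\rangle\le s_l\\
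&\|\pr_k(A_j^\top\theta_{lj}+C^\top\gamma_{lj})\|_*\le\lambda_k\\
&\gamma_{lj}\succeq0,\quad\theta_{lj}\succeq0,\quad s_l\ge0,
\end{aligned}
\end{equation}
where the constraints range over $l\in[M]$, $j\in[m]$, and $k\in[n]$.
\end{thm}

\begin{proof}
Take
\begin{align*}
\K_j&:=\{\xi\mapsto1+\langle\theta,b_j-A_j\xi\rangle+\langle\gamma,f-C\xi\rangle:\ \theta,\gamma\succeq0\},\qquad j\in[m],\\
\K_{m+1}&:=\{\xi\mapsto\langle\gamma,f-C\xi\rangle:\ \gamma\succeq0\}.
\end{align*}
A violated inequality drives the envelope to $-\infty$, and otherwise zero multipliers are best. Hence $g_j=1-\chi_{\mathbb A_j\cap\Xi}$ for $j\in[m]$ and $g_{m+1}=-\chi_\Xi$. Their maximum on $\Xi$ is the bounded function $\mathds 1_{\mathbb A}$. By Proposition~\ref{prop:main}(ii), the supremum is attained and equals $\inf_K\Phi$. Every member of $\K_{m+1}$ is nonnegative at $\xi^l$, so replacing $a_{l,m+1}$ by $0$ does not increase $\Phi$. With this choice, the epigraph form of $\inf_K\Phi$ is \eqref{eq:uq}, and the last piece gives the constraint $s_l\ge0$.
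\end{proof}

\section{Conclusion}

The convex program for a piecewise concave cost over an MTH is exact because a linear minorant of its objective encodes a transport plan. This observation also gives the programs for piecewise affine costs and polyhedral events, and it shows how to treat vanishing budgets. It relies on a discrete center and on transport costs that are norms. The results of~\cite{COB25} on quadratic costs, chance constraints, and clustering are not treated here.

\appendix

\section{Weak compactness and existence of optimal distributions}\label{sec:appendix}

The two other theorems in the body of~\cite{COB25}, Theorems~4.1 and~4.3, are derived there from results on an enclosing Wasserstein ball~\cite{YKW}. The usual tightness argument, applied to the plans themselves, avoids this detour. We claim no novelty for the technique.

We use two standard facts on Polish spaces~\cite{Bill}. A tight and weakly closed set of probability measures is weakly compact (Prokhorov's theorem). If $\varphi$ is upper semicontinuous and bounded above, then $P\mapsto\bE_P[\varphi]$ is weakly upper semicontinuous (the portmanteau theorem).

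Let $\Xi=\Xi_1\times\cdots\times\Xi_n$, where closed bounded subsets of each metric space $(\Xi_k,\rho_k)$ are compact. Let $\rho$ be a metric on $\Xi$ that lies between two positive multiples of $\sum_k\rho_k$, and fix $o\in\Xi$ and $p\ge1$. Given $Q\in\mathcal P(\Xi)$ and $\bm\eps\succeq0$, let $\Pi$ be the set of plans with first marginal $Q$ and $\int\rho_k(\zeta_k,\xi_k)^p\,{\rm d}\pi\le\eps_k^p$ for all $k$. Their second marginals form $\mathcal T_p(Q,\bm\eps)$.

\begin{thm}
\longthmtitle{Compactness, existence, and continuity}

\noindent(i) The set $\mathcal T_p(Q,\bm\eps)$ is weakly compact.

\noindent(ii) Let $Q$ have a finite $p$th moment. If $h:\Xi\to\R$ is upper semicontinuous and $h\le C(1+\rho(o,\cdot)^r)$ for some $C>0$ and $r\in[0,p)$, then $P\mapsto\bE_P[h]$ attains its supremum on $\mathcal T_p(Q,\bm\eps)$. If $-h$ also satisfies these conditions, the map is weakly continuous there.
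\end{thm}

\begin{proof}
(i) The sets $B_t:=\{\xi:\rho_k(o_k,\xi_k)\le t\text{ for all }k\}$ are compact. By Markov's inequality, every $\pi\in\Pi$ satisfies
\[
\pi\big((B_t\times B_{2t})^c\big)\le Q(B_t^c)+t^{-p}\sum_{k=1}^n\eps_k^p.
\]
The right-hand side tends to $0$ as $t\to\infty$, so $\Pi$ is tight. It is weakly closed, because marginals depend continuously on $\pi$ and the transport costs are lower semicontinuous in $\pi$. Hence $\Pi$ is compact, and so is its continuous image $\mathcal T_p(Q,\bm\eps)$.

(ii) By the triangle inequality and the budget constraints, $\bE_P[\rho(o,\cdot)^p]$ has a finite upper bound $\kappa$ on the MTH. For $\eta>0$, the function $h_\eta:=h-\eta\rho(o,\cdot)^p$ is upper semicontinuous and bounded above. If $P_i\to P$ weakly in the MTH, then
\[
\limsup_i\bE_{P_i}[h]\le\limsup_i\bE_{P_i}[h_\eta]+\eta\kappa\le\bE_P[h_\eta]+\eta\kappa\le\bE_P[h]+\eta\kappa.
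\]
Letting $\eta\downarrow0$ gives upper semicontinuity, and (i) gives attainment. Applying the same argument to $-h$ gives continuity.
\end{proof}

\end{document}
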